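# MIXING EXPONENTIAL MECHANISMS: A SHORT PRIVACY PROOF VIA OUTPUT SWAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private prompt perturbation can be accelerated by sampling exponential mechanisms in advance at two privacy budgets and choosing randomly between their outputs. The main theorem of PrivBlender gives a mixing probability that meets any intermediate budget. Its proof bounds every output probability above and below relative to the uniform distribution, and then solves a fractional inequality. We prove the same theorem by summing a single inequality: swapping the outputs of two independent runs with budgets $\varepsilon_i$ and $\varepsilon_j$ changes their joint probability by a factor of at most $e^{(\varepsilon_i+\varepsilon_j)/2}$. The argument uses only the definitions, estimates no normalizing constant, and does not involve the vocabulary size.

## 1 INTRODUCTION

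Prompts sent to language models can contain sensitive text. One line of work (Yue et al., 2021; Chen et al., 2023; Wu et al., 2025) protects them under differential privacy (DP) (Dwork et al., 2006) by redrawing each token from an exponential mechanism (McSherry & Talwar, 2007). PrivBlender (Anonymous, 2027) moves this sampling offline. It stores outputs for two budgets $\varepsilon_1<\varepsilon_2$ and meets a requested budget $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ by tossing a biased coin between them. Its main theorem specifies the bias.

The original proof, which is the only one we know of, passes through the uniform distribution. It (i) estimates the normalizing sum to bound each output probability from below; (ii) makes a second estimate to bound it from above; and (iii) inserts these bounds for both mechanisms into a likelihood ratio and solves for the bias. The vocabulary size is carried through all three steps, only to cancel at the end.

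In this work, we compare the two inputs directly, by running the mixture once on each and swapping the outputs. Our contributions are as follows:

1. **A direct proof of the full theorem.** One summation replaces both probability estimates and the manipulation of the likelihood ratio. The hypotheses, the range of budgets and the mixing probability are unchanged, and the two mechanisms may have different utility functions. The original proof is also elementary and fairly short. The simplification consists in removing its supporting lemma and the algebra built on it.
2. **A check that the argument loses nothing.** An example shows that no larger mixing probability is valid for all vocabularies.

Section 2 gives the definitions and describes the earlier analysis. Section 3 states the theorem and explains the swap, and Section 4 applies it to two variants. The complete proof is in Appendix A.

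## 2 PRELIMINARIES

Let $\mathcal V$ be a finite public vocabulary. A mechanism is a randomized map from $\mathcal V$ to $\mathcal V$. As in PrivBlender, every two tokens are neighbors.

### 2.1 DIFFERENTIAL PRIVACY

**Definition 1** (Differential Privacy (Dwork et al., 2006))**.** *A mechanism $\mathcal M$ is $\varepsilon$-DP if, for all $x,x',y\in\mathcal V$,*

$$\Pr[\mathcal M(x)=y]\le e^{\varepsilon}\Pr[\mathcal M(x')=y].$$

### 2.2 EXPONENTIAL MECHANISM

**Definition 2** (Exponential Mechanism (EM) (McSherry & Talwar, 2007))**.** *Let $u:\mathcal V\times\mathcal V\to\mathbb R$ have sensitivity $\Delta:=\max_{x,x',y}|u(x,y)-u(x',y)|>0$. On input $x$, the EM with utility $u$ and budget $\varepsilon\ge0$ returns $y$ with probability proportional to*

$$\exp\left(\frac{\varepsilon\,u(x,y)}{2\Delta}\right).$$

We will not need the fact that the EM is itself $\varepsilon$-DP.

### 2.3 SYMMETRIC UTILITIES IN PROMPT PERTURBATION

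A utility is *symmetric*, or *commutative*, if $u(x,y)=u(y,x)$ for all $x,y$. Any function of the distance between token embeddings is an example, including the utility of SanText (Yue et al., 2021). Anonymous (2027) observe that the sensitivity of such a utility also controls changes in its second argument. Their Lemma 1, whose proof they describe as folklore, deduces that an EM $\mathcal R$ with symmetric utility satisfies

$$e^{-\varepsilon/2}/|\mathcal V|\;\le\;\Pr[\mathcal R(x)=y]\;\le\;e^{\varepsilon/2}/|\mathcal V|. \tag{1}$$

Bounds of this form also underlie the mollifiers used for private sampling by Husain et al. (2018). We borrow the observation about symmetry, but do not use (1).

## 3 PRIVACY AMPLIFICATION BY SWAPPING EM OUTPUTS

Consider one release from a mixture of two mechanisms, where the observer sees the output but not the coin. If one component ignores its input, amplification by subsampling provides a privacy analysis (Balle et al., 2018). General mixtures have been studied through trade-off functions by Wang et al. (2023). For two EMs with symmetric utilities, PrivBlender gives the following explicit guarantee.

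**Theorem 1** (Main Theorem of Anonymous (2027))**.** *Let $\mathcal R_1,\mathcal R_2$ be EMs on $\mathcal V$ with symmetric utilities and budgets $0\le\varepsilon_1<\varepsilon_2$. For $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, set*

$$p=\frac{A}{A+B},\qquad A=e^{\varepsilon-\varepsilon_1}-1,\qquad B=e^{(\varepsilon_2-\varepsilon_1)/2}-e^{\varepsilon-(\varepsilon_1+\varepsilon_2)/2}.$$

*The mechanism $\mathcal M$ that runs $\mathcal R_2$ with probability $p$, and $\mathcal R_1$ otherwise, is $\varepsilon$-DP.*

Here $A,B\ge0$, with $A=0$ only at $\varepsilon=\varepsilon_1$ and $B=0$ only at $\varepsilon=\varepsilon_2$. Thus $p$ is a probability throughout the stated range.

The idea of the proof in Appendix A is as follows. Suppose a run on $x$ returns $y$, and an independent run on $x'$ returns some token $z$. Swapping the outputs turns the event "the run on $x$ returns $y$" into the event "the run on $x'$ returns $y$". These are exactly the two events that DP compares. A run that used $\mathcal R_i$ pays a factor of at most $e^{\varepsilon_i/2}$ to change its output, and it remains only to average over the two coins.

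When both runs use the same mechanism, the swap inequality is the *bounded range* property of Durfee & Rogers (2019), who show that it implies DP; see also Dong et al. (2019, Definition 2.2 and Lemma 2.1). Our addition is to swap between different mechanisms and to put their two factors on opposite sides of the inequality. With this placement, averaging produces the mixture on both sides.

## 4 OUTPUT SWAPPING FOR PROMPT PERTURBATION

The same argument covers two further settings, with details in Appendix B.

**Several offline candidates.** Suppose EMs with symmetric utilities and budgets $\varepsilon_1,\dots,\varepsilon_k$ are selected with fixed probabilities $w_1,\dots,w_k$. The mixture is $\varepsilon$-DP for

$$e^{\varepsilon}=\frac{\sum_i w_i\,e^{\varepsilon_i/2}}{\sum_i w_i\,e^{-\varepsilon_i/2}}. \tag{2}$$

**Bucketed sampling.** CAPE (Wu et al., 2025) selects a bucket of tokens by an EM and returns a uniform member of it. Its utility is not symmetric, so Anonymous (2027, Appendix A.2) repeat their probability estimates and ratio calculation for it. With the swap, their guarantee follows by renumbering the buckets.

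## 5 CONCLUSION

The PrivBlender theorem follows from summing one inequality about swapped outputs. Symmetry serves only to compare two outputs of the same run, where the normalizing constant cancels. The proof therefore applies to any mechanisms that admit this comparison, whether or not they are presented as EMs.

## A PROOF AND INTERPRETATION OF THEOREM 1

Let $u_i$ and $\Delta_i$ be the utility and sensitivity of $\mathcal R_i$. Write $P_i(y\mid x)=\Pr[\mathcal R_i(x)=y]$, $a_i=e^{\varepsilon_i/2}\ge1$ and $(w_1,w_2)=(1-p,p)$.

*Proof.* By symmetry, $u_i(x,y)-u_i(x,z)=u_i(y,x)-u_i(z,x)\le\Delta_i$. Hence, for all tokens $x,y,z$,

$$P_i(y\mid x)\le a_i\,P_i(z\mid x). \tag{3}$$

Applying this once at $x$ and once at $x'$ gives the swap inequality

$$a_j^{-1}\,P_i(y\mid x)\,P_j(z\mid x')\;\le\;a_i\,P_i(z\mid x)\,P_j(y\mid x'). \tag{4}$$

Multiply by $w_iw_j$ and sum over $z\in\mathcal V$ and $i,j\in\{1,2\}$. The factors containing $z$ sum to one, leaving

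$$\Big(\sum_j w_j/a_j\Big)\Pr[\mathcal M(x)=y]\;\le\;\Big(\sum_i w_ia_i\Big)\Pr[\mathcal M(x')=y]. \tag{5}$$

The definition of $p$ says $w_1A=w_2B$. Multiplied by $a_1$, this reads $w_1(e^{\varepsilon}/a_1-a_1)=w_2(a_2-e^{\varepsilon}/a_2)$, that is, $\sum_i w_ia_i=e^{\varepsilon}\sum_j w_j/a_j$. So (5) is the $\varepsilon$-DP inequality. □

**The uniform distribution plays no role.** Suppose both EMs multiply the weight of each output $y$ by a common public prior $\mu(y)>0$. Then (1) can fail, and an argument based on it must be restated relative to $\mu$. In (4), both sides contain the same product $\mu(y)\mu(z)$ and the same normalizing constants. That inequality and the rest of the proof therefore hold as written.

**The mixing probability cannot be increased.** Let $|\mathcal V|=N\ge2$ and fix a token $t$. For both mechanisms, take $u(x,y)=0$ if exactly one of $x,y$ equals $t$, and $u(x,y)=1$ otherwise. This utility is symmetric with sensitivity one. For $x'\ne t$,

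$$P_i(t\mid t)=\frac{a_i}{a_i+N-1},\qquad P_i(t\mid x')=\frac{1}{1+(N-1)a_i}.$$

If $\mathcal R_2$ is selected with probability $q$, the likelihood ratio of the output $t$ under inputs $t$ and $x'$ tends, as $N\to\infty$, to

$$\frac{(1-q)a_1+qa_2}{(1-q)/a_1+q/a_2}.$$

This limit equals $e^\varepsilon$ at $q=p$, and it is strictly increasing in $q$ because $a_2>a_1$. Every $q\in(p,1]$ therefore violates $\varepsilon$-DP on a sufficiently large vocabulary.

## B ANALYSES FOR SECTION 4

**Several offline candidates.** Summing (4) with weights $w_iw_j$ over $z\in\mathcal V$ and $i,j\in\{1,\dots,k\}$ again gives (5). This is the DP inequality for the value of $\varepsilon$ in (2).

**Bucketed sampling.** We use the model analyzed by Anonymous (2027, Appendix A.2). Each input determines a partition of $\mathcal V$ into the same number $N_b$ of nonempty buckets, independently of the budget. Each bucket has a score $s\in[0,\Delta]$, and mechanism $i$ selects it with probability proportional to $\exp(\varepsilon_i s/(2\Delta))$. The sizes of the buckets containing a given token under two inputs differ by a factor of at most $e^{\varepsilon'}$.

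Fix $x,x',y$, and number the buckets of each input so that bucket 1 contains $y$. Since scores differ by at most $\Delta$, inequality (3) holds with bucket numbers as outputs. The rest of the proof then shows that, with $p$ as in Theorem 1, the mixture selects bucket 1 under $x$ with at most $e^\varepsilon$ times its probability under $x'$. Dividing these probabilities by the respective bucket sizes gives $(\varepsilon+\varepsilon')$-DP.
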